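# Sharp common fixed point theorems for commuting concave multivalued maps with applications to monoid actions and invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract** We study commuting multivalued self-maps of a compact convex set that have nonempty values and closed convex graphs. Two such maps are known to have a common fixed point. We show that three need not, so the Markov–Kakutani theorem does not extend to these maps. This answers a question of Mohamadi. For symmetric maps, four always have a common fixed point and five need not. Families of arbitrary size have a common fixed point in dimension at most two, and in dimension at most three if the maps are symmetric. Both dimension bounds are sharp. In locally convex spaces we also find the sharp bounds when one member is only required to have closed graph and nonempty convex values. Applications are given to actions of atomic commutative monoids and to invariant measures of commuting closed relations.

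**Keywords** Common fixed point · Concave multivalued map · Commuting family · Markov–Kakutani theorem · Helly's theorem · Invariant measure

## 1 Introduction

In the 1930s, Markov and Kakutani proved that a commuting family of continuous affine self-maps of a compact convex set has a common fixed point (see [3, V.10.6]). The multivalued counterpart of an affine map is a map with convex graph. Following Lin [8], we call such a map *concave*.

In his work on variational inclusions, Lin [8] considered the following problem. Let $Y$ be a convex subset of a locally convex space, $T:Y\multimap Y$ a compact upper semicontinuous map with nonempty closed convex values, and $F_i:Y\multimap Y$, $i\in I$, concave maps with nonempty values.

(CFP) Find $\bar y\in Y$ such that $\bar y\in T(\bar y)$ and $\bar y\in F_i(\bar y)$ for all $i\in I$.

Corollary 4.7 of [8], which is stated for product spaces, asserts that (CFP) is solvable whenever each $F_i$ has a fixed point. A hypothesis linking the maps is missing there, as the constant maps $T\equiv\{0\}$ and $F\equiv\{1\}$ on $[0,1]$ show. The natural candidate is commutativity.

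Single-valued maps commuting with one multivalued map were studied by Itoh and Takahashi [6]; see also Lau and Yao [7] for families of multivalued maps. The closest earlier result is due to Mohamadi [11, Theorem 2.1]. He proved that two commuting closed concave self-maps of a compact convex set in a locally convex space, both with nonempty values, have a common fixed point. He asked whether this holds for arbitrary families [11, Open problem 1].

In this paper we ask two finer questions.

(1) How many multivalued members can a commuting family have before common fixed points may disappear?

(2) In which dimensions is no bound on their number needed?

Call a self-map of a compact convex set a *Kakutani map* if it has closed graph and nonempty convex values. Call it *symmetric* if it equals its inverse. For commuting Kakutani maps the answers are given in the following table. In each row, either of the two bounds guarantees a common fixed point. The first row assumes local convexity.

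| Members of the family | Number of maps | Dimension | Counterexamples |
|---|---|---|---|
| concave, with one exception | $\le 2$ | $\le 1$ | 3 maps in dimension 2 |
| concave | $\le 2$ | $\le 2$ | 3 maps in dimension 4; 4 maps in dimension 3 |
| concave and symmetric | $\le 4$ | $\le 3$ | 5 maps in dimension 4 |

The positive statements for two maps come from Mohamadi's argument. To our knowledge the other entries are new. In particular, his question has a negative answer in general and a positive answer in the plane.

In Sect. 3 the bounds on the number of maps are derived from a single sharp inequality, which covers mixed families and allows any number of additional single-valued affine members. In Sect. 4 we prove the planar theorem, which is the main result, and the other dimension bounds. Section 5 contains the applications.

## 2 Preliminaries

All topological vector spaces (t.v.s.) are real and Hausdorff. Let $Y$ be a nonempty convex subset of a t.v.s. and $F,G:Y\multimap Y$. We write

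$$\operatorname{Gr}F=\{(x,y):y\in F(x)\},\quad F^-(y)=\{x:y\in F(x)\},\quad \operatorname{Fix}F=\{x:x\in F(x)\},$$

and $F(A)=\bigcup_{x\in A}F(x)$, $FG(x)=F(G(x))$. A family is *commuting* if $FG=GF$ for any two members. For a family $\mathcal F$, $\operatorname{Fix}\mathcal F$ is its set of common fixed points, with $\operatorname{Fix}\emptyset=Y$.

The map $F$ is *closed* if $\operatorname{Gr}F$ is closed in $Y\times Y$, *concave* if $\operatorname{Gr}F$ is convex, and *symmetric* if $F=F^-$. It is *compact* if $F(Y)$ lies in a compact subset of $Y$. If $F$ is closed and concave, then $\operatorname{Fix}F$ is convex and closed in $Y$. Kakutani maps are upper semicontinuous (u.s.c.). A single-valued Kakutani map is continuous, and it is concave exactly when it is affine.

**Definition 2.1** The *weight* $w(F)$ of a Kakutani map $F$ is $0$ if $F$ is single-valued, $1$ if $F$ is concave and symmetric but not single-valued, and $2$ otherwise.

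**Definition 2.2** A *block* on $Y$ is a family consisting either of at most one closed concave map, or of two closed concave symmetric maps.

We use three classical theorems.

**Theorem 2.1** (Markov–Kakutani [3]) *A commuting family of continuous affine self-maps of a nonempty compact convex subset of a t.v.s. has a common fixed point.*

**Theorem 2.2** (Himmelberg [4]) *If $Y$ is a nonempty convex subset of a locally convex space, every compact u.s.c. map $Y\multimap Y$ with nonempty closed convex values has a fixed point.*

**Theorem 2.3** (Helly, see [2]) *A family of compact convex subsets of $\mathbb R^d$ has a common point if every subfamily with at most $d+1$ members has one.*

For a block with one member in a locally convex space, the next two lemmas are in substance contained in [10, 11].

**Lemma 2.1** *Let $\mathcal B$ be a block on $Y$ and let $C\subseteq Y$ be nonempty, compact and convex. Suppose that one of the following holds:*

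(1) *$F(x)\cap C\ne\emptyset$ for all $x\in C$ and $F\in\mathcal B$;*

(2) *$C\subseteq F(C)$ for all $F\in\mathcal B$.*

*Then $C\cap\operatorname{Fix}\mathcal B\neq\emptyset$.*

*Proof* Condition (2) is condition (1) for the block of inverse maps, which has the same fixed points. So we assume (1) and $\mathcal B\neq\emptyset$. For a sequence $(x_k)$ in $C$ put

$$s_N=\frac1N\sum_{k=0}^{N-1}x_k,\qquad s_N'=\frac1N\sum_{k=1}^{N}x_k .$$

Since $C-C$ is bounded, $s_N'-s_N=(x_N-x_0)/N\to0$. Hence, along a subnet of the even integers, $s_N$ and $s'_N$ converge to the same point $\bar x\in C$.

If $\mathcal B=\{F\}$, choose $x_{k+1}\in F(x_k)\cap C$. Then $(s_N,s_N')\in\operatorname{Gr}F$, so $\bar x\in F(\bar x)$.

If $\mathcal B=\{F,G\}$, choose $x_{k+1}\in F(x_k)\cap C$ for even $k$ and $x_{k+1}\in G(x_k)\cap C$ for odd $k$. By symmetry and concavity, $(x_k+x_{k+1})/2$ is fixed by $F$ for even $k$ and by $G$ for odd $k$. Thus $s_N\in\operatorname{Fix}F$ and $s_N'\in\operatorname{Fix}G$ for even $N$, and $\bar x$ is fixed by both maps. □

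**Lemma 2.2** *Let $\mathcal B$ be a block on $Y$, $T:Y\multimap Y$ and $x\in\operatorname{Fix}\mathcal B$. Suppose that $T(x)$ is nonempty, compact and convex, and that $TF(x)\subseteq FT(x)$ for all $F\in\mathcal B$. Then $T(x)\cap\operatorname{Fix}\mathcal B\ne\emptyset$.*

*Proof* Since $x\in F(x)$, we have $T(x)\subseteq TF(x)\subseteq F(T(x))$ for each $F\in\mathcal B$. Apply Lemma 2.1(2) to $C=T(x)$. □

**Remark 2.1** We call $m\in Y$ a *link from $F$ to $G$* if $m\in F(x)$ for all $x\in Y$ and $G(m)=Y$. In that case $GF(x)=Y$ for all $x$. Two maps with links in both directions therefore commute.

## 3 Existence theorems for families of small weight

We begin with a valid form of (CFP) in the noncompact setting of [8]. The proof follows the two-map argument of [11].

**Theorem 3.1** *Let $Y$ be a nonempty convex subset of a locally convex space. Suppose that*

(1) *$T:Y\multimap Y$ is compact and u.s.c., and its values are nonempty, closed and convex;*

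(2) *$\mathcal B$ is a block on $Y$ and $\operatorname{Fix}\mathcal B\ne\emptyset$;*

(3) *$TF(y)\subseteq FT(y)$ for all $y\in Y$ and $F\in\mathcal B$.*

*Then there exists $\bar y\in\operatorname{Fix}\mathcal B$ with $\bar y\in T(\bar y)$.*

*Proof* The set $C=\operatorname{Fix}\mathcal B$ is convex and closed in $Y$. Hence $y\mapsto T(y)\cap C$ is a compact u.s.c. self-map of $C$ with closed convex values. Its values are nonempty by Lemma 2.2, so Theorem 2.2 applies. □

The next two theorems answer question (1).

**Theorem 3.2** *Let $X$ be a nonempty compact convex subset of a t.v.s. $E$, and let $\{F_i\}_{i\in I}$ be a commuting family of Kakutani maps on $X$, where $I$ is any index set. Suppose that*

(1) *all $F_i$ are concave, or $E$ is locally convex and all but one are concave;*

(2) $\sum_{i\in I}w(F_i)\le4$.

*Then there exists $\bar x\in X$ with $\bar x\in F_i(\bar x)$ for all $i\in I$.*

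*Proof* Suppose first that every single-valued member is affine. Let $\mathcal A$ be the family of these members. By (2), the remaining members split into two subfamilies, each of total weight at most $2$. A nonconcave member has weight $2$ and forms a subfamily by itself. We may therefore name the subfamilies $\mathcal B$ and $\mathcal T$, where $\mathcal B$ is a block and $\mathcal T$ is either a block or a single nonconcave map.

By Theorem 2.1, the compact convex set $X_0=\operatorname{Fix}\mathcal A$ is nonempty. For $G\in\mathcal B\cup\mathcal T$ and $x\in X_0$, put $G_0(x)=G(x)\cap X_0$. For $A\in\mathcal A$ we have $A(G(x))=G(Ax)=G(x)$, so $G_0(x)\ne\emptyset$ by Theorem 2.1. Thus $G_0$ is a Kakutani map on $X_0$. It is concave if $G$ is, and symmetric if $G$ is.

We claim that

$$T_0F_0(x)\subseteq F_0T_0(x)\qquad(F\in\mathcal B,\ T\in\mathcal T,\ x\in X_0).\tag{3.1}$$

Indeed, let $z\in T_0F_0(x)$. Then $z\in X_0\cap FT(x)$, so $M=T(x)\cap F^-(z)$ is nonempty. It is compact, and it is convex because $F$ is concave. If $y\in M$ and $A\in\mathcal A$, then $Ay\in T(x)$ and $z=Az\in AF(y)=F(Ay)$. Hence $A(M)\subseteq M$. By Theorem 2.1, $M$ meets $X_0$, which proves (3.1).

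By Lemma 2.1, the compact convex set $C=X_0\cap\operatorname{Fix}\mathcal B$ is nonempty. If $\mathcal T$ is a single nonconcave map, Theorem 3.1 on $X_0$ gives a common fixed point. If $\mathcal T$ is a block, then (3.1) and Lemma 2.2 give $T_0(x)\cap C\neq\emptyset$ for all $x\in C$ and $T\in\mathcal T$. Lemma 2.1 then gives a common fixed point.

It remains to treat a family with a single-valued member $g$ that is not affine. By the case already proved, the common fixed points of the other members form a nonempty compact convex set $C$. If $x\in F_i(x)$, then $g(x)\in gF_i(x)=F_i(g(x))$. So $g(C)\subseteq C$, and Theorem 2.2 applies to $g|_C$. □

**Theorem 3.3** *Let $w_1,\dots,w_n\in\{1,2\}$ and $W=\sum_i w_i\ge5$. Then there exist a polytope $X$ of dimension $W-1$ and commuting concave Kakutani maps $F_1,\dots,F_n$ on $X$, with $w(F_i)=w_i$, that have no common fixed point.*

*Proof* Give each index $i$ two labels $i^-$ and $i^+$, which coincide if $w_i=1$ and are distinct if $w_i=2$. Different indices receive different labels. The set $D$ of all labels has $W$ elements. Define

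$$X=\Big\{x\in[0,1]^D:\sum_{d\in D}x_d=2\Big\},\qquad F_i(x)=\{y\in X:x_{i^-}+y_{i^+}\ge1\}.\tag{3.2}$$

The graphs are closed and convex. Let $e_d$ denote the unit vectors. Whenever $i^+\ne j^-$, and in particular whenever $i\neq j$, the point $e_{i^+}+e_{j^-}$ is a link from $F_i$ to $F_j$. Hence the maps have nonempty values, commute, and are not single-valued.

If $w_i=1$, then $F_i$ is symmetric. If $w_i=2$, take $x,y\in X$ with $x_{i^-}=1$ and $x_{i^+}=y_{i^-}=0$. Then $y\in F_i(x)$ but $x\notin F_i(y)$. Thus $w(F_i)=w_i$.

If $x\in F_i(x)$, the $w_i$ coordinates of $x$ belonging to $i$ have sum at least $w_i/2$. A common fixed point would therefore give $2\ge W/2$, contrary to $W\ge5$. □

**Remark 3.1**

(a) The weights $(2,2,1)$ give three maps in dimension $4$, which answers [11, Open problem 1] negatively. The weights $(1,1,1,1,1)$ give five symmetric maps in dimension $4$.

(b) Two nonconcave members cannot be allowed in Theorem 3.2, even of weight $0$. Boyce [1] and Huneke [5] constructed commuting continuous self-maps of $[0,1]$ without a common fixed point.

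(c) A symmetric nonconcave map cannot be assigned weight $1$. Take (3.2) with four labels and all $w_i=1$, and let $A=\{x\in X:x_4=1\}$. Replace $F_4$ by the symmetric Kakutani map with graph $(A\times X)\cup(X\times A)$. The same links work, but a common fixed point would have coordinate sum at least $5/2$.

For concave maps in unrestricted dimension, commutativity forces no intersections of fixed point sets beyond the pairwise ones.

**Corollary 3.1** *For a collection $\mathcal K$ of subsets of $\{1,\dots,n\}$, the following are equivalent:*

(1) *there are commuting concave Kakutani maps $F_1,\dots,F_n$ on a nonempty compact convex set such that $\{F_i\}_{i\in J}$ has a common fixed point exactly when $J\in\mathcal K$;*

(2) *$\mathcal K$ is closed under taking subsets and contains all sets with at most two elements.*

*Proof* Theorem 3.2 shows that (1) implies (2). Assume (2). For $\sigma\notin\mathcal K$, take distinct labels $i^\pm$, $i\in\sigma$. Let $X_\sigma$ consist of the points of $[0,1]^{2|\sigma|}$ with coordinate sum at most $|\sigma|-1$. Define $F_i^\sigma$ on $X_\sigma$ by the inequality in (3.2) if $i\in\sigma$, and as the identity otherwise.

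Since $|\sigma|\ge3$, the links lie in $X_\sigma$, so these maps commute. If $J\not\supseteq\sigma$, the point $\sum_{i\in J\cap\sigma}e_{i^+}$ is fixed by all $F_i^\sigma$, $i\in J$. If $J\supseteq\sigma$, a common fixed point would have coordinate sum at least $|\sigma|$, so there is none. Now take the Cartesian products of these sets and maps over all $\sigma\notin\mathcal K$. □

## 4 Existence theorems in low dimensions

The planar theorem rests on the following lemma. For linear functionals $a,b$ on $\mathbb R^2$, let $K(a,b)$ be the convex cone $\{sa+tb:s,t>0\}$.

**Lemma 4.1** *Let $C\subseteq\mathbb R^2$ be nonempty and compact. For $i=1,2$, let $a_i,b_i$ be linear functionals, $m_i\in\mathbb R$ and $K_i=K(a_i,b_i)$. Suppose that*

(1) *$\min_Ca_i+\max_Cb_i\ge m_i$ and $\max_Ca_i+\min_Cb_i\ge m_i$ for $i=1,2$;*

(2) *$a_1+b_1+a_2+b_2<m_1+m_2$ on $C$.*

*Then, possibly after interchanging the indices, $0\notin K_1$ and $-K_2\subseteq K_1$.*

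*Proof* Put

$$t_i=\max_Ca_i+\max_Cb_i-m_i,\qquad \alpha_i=a_i+\max_Cb_i-m_i,\qquad \beta_i=b_i+\max_Ca_i-m_i .$$

By (1), the affine functions $\alpha_i$ and $\beta_i$ are nonnegative on $C$, and each has maximum $t_i$ there. Since $\alpha_i+\beta_i=a_i+b_i-m_i+t_i$, condition (2) becomes

$$\alpha_1+\beta_1+\alpha_2+\beta_2<t_1+t_2\quad\text{on }C.\tag{4.1}$$

Evaluating (4.1) at maximizers of $\alpha_1$ and of $\alpha_2$ gives $t_2>0$ and $t_1>0$. We may assume $t_1\ge t_2$.

Let $\gamma$ be either $\alpha_2$ or $\beta_2$, and let $c$ be its linear part. Put

$$\varphi_1=\alpha_1/t_1,\qquad\varphi_2=\beta_1/t_1,\qquad\varphi_3=\gamma/t_2,$$

and choose $p_r\in C$ with $\varphi_r(p_r)=1$. By (4.1),

$$(\beta_1+\gamma)(p_1)<t_2,\qquad(\alpha_1+\gamma)(p_2)<t_2,\qquad(\alpha_1+\beta_1)(p_3)<t_1 .$$

Since $t_1\ge t_2$, the matrix $M$ with entries $M_{rs}=\varphi_s(p_r)$ has the form $\mathrm{Id}+N$, where $N$ has nonnegative entries and all its row sums are less than $1$. Therefore $M$ is invertible. With $\mathbf 1=(1,1,1)^{\mathsf T}$, the vector

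$$z=M^{-1}\mathbf 1=\sum_{k\ge0}N^{2k}(\mathbf 1-N\mathbf 1)$$

has strictly positive entries.

The affine functions on $\mathbb R^2$ form a three-dimensional space. As $M$ is invertible, evaluation at $p_1,p_2,p_3$ is an isomorphism of this space onto $\mathbb R^3$, and $\varphi_1,\varphi_2,\varphi_3$ is a basis. Thus $Mz=\mathbf 1$ implies $\sum_sz_s\varphi_s\equiv1$ on $\mathbb R^2$. Taking linear parts, we get

$$\frac{z_1}{t_1}a_1+\frac{z_2}{t_1}b_1+\frac{z_3}{t_2}c=0 .$$

Hence $-c\in K_1$. This holds for both $c=a_2$ and $c=b_2$, so $-K_2\subseteq K_1$.

Finally, $a_1,b_1,c$ span the dual of $\mathbb R^2$, because the $\varphi_s$ form a basis. As $c$ is a combination of $a_1$ and $b_1$, these two are linearly independent. Hence $0\notin K_1$. □

**Theorem 4.1** *Let $X$ be a nonempty compact convex set of dimension at most $2$. Then every commuting family of concave Kakutani maps on $X$ has a common fixed point.*

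*Proof* We may assume $X\subseteq\mathbb R^2$. By Theorem 2.3 it suffices to treat three maps $F_1,F_2,F_3$.

*Step 1: reduction to surjective maps.* By Zorn's lemma there is a minimal nonempty compact convex set $Y\subseteq X$ with $F_j(Y)\subseteq Y$ for all $j$. Each $F_i(Y)$ is nonempty, compact and convex, and

$$F_j(F_i(Y))=F_i(F_j(Y))\subseteq F_i(Y).$$

By minimality, $F_i(Y)=Y$. Replacing $X$ by $Y$, we may assume that the inverses $F_i^-$ are also concave Kakutani maps. They commute with one another.

The set $C_k=\operatorname{Fix}F_k=\operatorname{Fix}F_k^-$ is nonempty by Lemma 2.1. Applying Lemma 2.2 to the maps and to their inverses, we obtain

$$F_i(x)\cap C_k\ne\emptyset\quad\text{and}\quad F_i^-(x)\cap C_k\ne\emptyset\qquad(x\in C_k,\ i\ne k).\tag{4.2}$$

*Step 2: separation.* Suppose there is no common fixed point. Then the compact convex set $\prod_{i=1}^3\operatorname{Gr}F_i\subseteq(\mathbb R^2)^6$ misses the linear subspace $\{(x,\dots,x):x\in\mathbb R^2\}$. Some linear functional vanishes on this subspace and has a positive minimum on the product. Thus there are linear functionals $a_i,b_i$ on $\mathbb R^2$ and numbers $m_i$ such that

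$$a_i(x)+b_i(y)\ge m_i\ \text{ on }\operatorname{Gr}F_i,\qquad\sum_{i=1}^3(a_i+b_i)=0,\qquad\sum_{i=1}^3m_i>0 .$$

Let $\{i,j,k\}=\{1,2,3\}$. Choose $x$ minimizing $a_i$ on $C_k$ and, by (4.2), a point $y\in F_i(x)\cap C_k$. This gives $\min_{C_k}a_i+\max_{C_k}b_i\ge m_i$. Using $F_i^-$ in the same way gives $\max_{C_k}a_i+\min_{C_k}b_i\ge m_i$. The same inequalities hold for $j$. Moreover, on $C_k$,

$$a_i+b_i+a_j+b_j=-(a_k+b_k)\le-m_k<m_i+m_j .$$

So Lemma 4.1 applies to the indices $i,j$ on the set $C_k$.

*Step 3: comparison of the cones.* Let $K_i=K(a_i,b_i)$, and write $i\to j$ if $0\notin K_i$ and $-K_j\subseteq K_i$. By Step 2, any two indices are joined by an arrow. Every orientation of a triangle contains a directed path of length two, so we may renumber to have $1\to2\to3$. Then $0\notin K_1$ and

$$K_3\subseteq-K_2\subseteq K_1 .$$

If $1\to3$, then $K_1$ contains both $K_3$ and $-K_3$. If $3\to1$, then $-K_1\subseteq K_3\subseteq K_1$. In either case the convex cone $K_1$ contains a functional together with its negative. Hence $0\in K_1$, a contradiction. □

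We can now answer question (2).

**Theorem 4.2** *A commuting family of Kakutani maps on a nonempty compact convex set $X$ has a common fixed point in each of the following cases:*

(1) *$\dim X\le1$ and all members, with at most one exception, are concave;*

(2) *$\dim X\le2$ and all members are concave;*

(3) *$\dim X\le3$ and all members are concave and symmetric.*

*None of the three dimension bounds can be increased.*

*Proof* Case (2) is Theorem 4.1. In case (3), any four members have a common fixed point by Theorem 3.2, and Theorem 2.3 applies.

In case (1), let $T$ be the exceptional member and let $F_i$ be the others. By Theorem 4.1, $C=\bigcap_i\operatorname{Fix}F_i$ is nonempty. For $x\in C$, the interval $T(x)$ meets each interval $\operatorname{Fix}F_i$ by Lemma 2.2. Hence it meets $C$ by Theorem 2.3. Now apply Theorem 2.2 to the map $x\mapsto T(x)\cap C$ on $C$.

*Sharpness of (1).* On $X=[0,1]^2$ define

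$$F(x)=\{y\in X:x_1+y_1\le1\},\qquad G(x)=\{y\in X:x_1+x_2+y_2\ge1\}.$$

Let $T(x)=X$ for $x\in\{(0,0),(1,1)\}$ and $T(x)=[0,1]\times\{0\}$ otherwise. These are Kakutani maps, and $F,G$ are concave. They commute, because

- $(0,1)$ is a link in both directions between $F$ and $G$;
- $(0,0)$ is a link in both directions between $F$ and $T$;
- $(1,1)$ is a link from $G$ to $T$, and $(1,0)$ is a link from $T$ to $G$.

A common fixed point of $F$ and $G$ has $x_1\le1/2$ and $x_2\ge1/4$, so it is not fixed by $T$.

*Sharpness of (2).* Consider the three-dimensional prism

$$X=\{(u,v)\in\mathbb R_+^2\times\mathbb R_+^3:u_1+u_2=1,\ v_1+v_2+v_3=1\}$$

and the concave Kakutani maps

$$F_{lk}(u,v)=\{(u',v')\in X:u_l+v_k'\ge1\},\qquad l\in\{1,2\},\ k\in\{1,2,3\}.$$

The point $(e_{l'},e_k)$ is a link from $F_{lk}$ to $F_{l'k'}$, so these maps commute. At a common fixed point of $F_{11}$ and $F_{22}$, adding the two inequalities gives $v_3=0$. If the point were also fixed by $F_{13}$ and $F_{23}$, we would have $u_1=u_2=1$, which is impossible.

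*Sharpness of (3).* Use Theorem 3.3 with five weights equal to $1$. □

**Remark 4.1**

(a) One inclusion suffices in Theorem 3.1, but one inclusion for each pair does not suffice in Theorem 4.1. On a triangle with barycentric coordinates indexed modulo $3$, let $F_i(x)=\{y:x_{i+1}+y_i\ge1\}$. The vertex $e_i$ is a link from $F_i$ to $F_{i-1}$, so $F_iF_{i-1}(x)\subseteq F_{i-1}F_i(x)$ for all $x$. The fixed point sets are the three edges, which have no common point.

(b) Our results decide whether $n$ commuting concave Kakutani maps in dimension $d$ must have a common fixed point for every pair $(n,d)$ except $(3,3)$. We leave that case open. For the other two classes in Theorem 4.2, every pair $(n,d)$ is decided.

## 5 Applications to monoid actions and invariant measures

Let $S$ be a commutative monoid. An *atom* of $S$ is a nonunit that is not a product of two nonunits. The monoid is *atomic* if every nonunit is a product of atoms. A *concave action* of $S$ is a family $\{G_s\}_{s\in S}$ of concave Kakutani maps on a nonempty compact convex subset of a t.v.s., such that the neutral element acts as the identity and $G_{st}=G_sG_t$.

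**Theorem 5.1** *Let $S$ be an atomic commutative monoid. Then every concave action of $S$ has a common fixed point if and only if $S$ has at most two atoms up to multiplication by units.*

*Proof* In any concave action the units act by single-valued maps. Indeed, let $u$ be a unit and $y\in G_u(x)$. Then $G_{u^{-1}}(y)=\{x\}$, so $G_u(x)=G_uG_{u^{-1}}(y)=\{y\}$.

Suppose there are at most two atoms up to units. The maps corresponding to the units and to representatives of the atoms have total weight at most $4$. By Theorem 3.2 they have a common fixed point. These elements generate $S$, so the point is fixed by every $G_s$.

Conversely, let $p_1,p_2,p_3$ be atoms, no two of which differ by a unit. Take $X,F_1,F_2,F_3$ from (3.2) with weights $(2,2,2)$, and let $\Omega(x)=X$ for all $x$. Here $i^+\ne j^-$ also for $i=j$. Hence every product of two maps from $\{F_1,F_2,F_3,\Omega\}$, equal or not, is $\Omega$.

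Let $G_s$ be the identity if $s$ is a unit, $F_i$ if $s$ is a unit multiple of $p_i$, and $\Omega$ otherwise. A product of two nonunits is neither a unit nor a unit multiple of an atom. Therefore $G_{st}=G_sG_t$ for all $s,t$. This action has no common fixed point. □

**Remark 5.1** Let $\mathbb N=\{0,1,2,\dots\}$. The additive monoids $\mathbb Z^k\times\mathbb N^2$ and $\{0,2,3,4,\dots\}$ have the fixed point property of Theorem 5.1, while $\mathbb N^3$ and $\{0,3,4,5,\dots\}$ do not.

Now let $K$ be a nonempty compact metric space, and let $P(K)$ be its set of Borel probability measures with the weak\* topology. By a *closed relation* we mean a map $R:K\multimap K$ with closed graph and nonempty values. A measure $\mu\in P(K)$ is *invariant* under $R$ if some probability measure on $\operatorname{Gr}R$ has both marginals equal to $\mu$; see Miller and Akin [9].

**Theorem 5.2** *Let $a,b$ be nonnegative integers.*

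(1) *If $2a+b\le4$, every commuting family on $K$ consisting of $a$ closed relations, $b$ further symmetric closed relations, and any number of continuous self-maps has a common invariant measure.*

(2) *If $2a+b\ge5$, there is such a family on a finite set with no common invariant measure.*

*Proof* (1) For a closed relation $R$, let $\nu\in\widehat R(\mu)$ mean that some probability measure on $\operatorname{Gr}R$ has first marginal $\mu$ and second marginal $\nu$. The graph of $\widehat R$ is a continuous affine image of $P(\operatorname{Gr}R)$, so it is compact and convex. Its values are nonempty, because probability measures lift along continuous surjections of compact metric spaces. If $R$ is symmetric or single-valued, so is $\widehat R$.

For closed relations $Q,R$ we have $\widehat{RQ}=\widehat R\,\widehat Q$. To see this, put

$$Z=\{(x,y,z):y\in Q(x),\ z\in R(y)\}.$$

A probability measure on $\operatorname{Gr}(RQ)$ lifts to $Z$, which gives one inclusion. Conversely, probability measures on $\operatorname{Gr}Q$ and $\operatorname{Gr}R$ with a common middle marginal can be glued to a measure on $Z$ [12, Lemma 7.6]. Projecting it to $\operatorname{Gr}(RQ)$ gives the other inclusion.

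The induced maps on $P(K)$ therefore commute and have total weight at most $4$. Theorem 3.2 gives a common fixed point, which is a common invariant measure.

(2) Use the labels of Theorem 3.3, with $a$ weights equal to $2$ and $b$ weights equal to $1$. Let $K$ be the set of two-element subsets of $D$. Declare $B\in R_i(A)$ if $i^-\in A$ or $i^+\in B$. Then $R_i$ is symmetric when $w_i=1$. For $i\ne j$, passing through $\{i^+,j^-\}$ shows that $R_jR_i(A)=K$ for every $A$. So the relations commute.

Suppose $\mu$ were a common invariant measure, and put $x_d=\mu\{A:d\in A\}$. Then $x$ lies in the polytope (3.2), and invariance under $R_i$ gives $x_{i^-}+x_{i^+}\ge1$. Thus $x$ would be a common fixed point of the maps in (3.2), which is impossible. □

**Remark 5.2** On a finite set, $\widehat R(\mu)$ is the Minkowski sum $\sum_{A\in K}\mu(\{A\})P(R(A))$. Hence

$$\widehat R(\lambda\mu+(1-\lambda)\mu')=\lambda\widehat R(\mu)+(1-\lambda)\widehat R(\mu')\qquad(0\le\lambda\le1),$$

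that is, $\widehat R$ is affine in the sense of [8, Definition 2.1]. Taking $a=3$ and $b=0$ in Theorem 5.2(2), we see that the Markov–Kakutani theorem fails even for three commuting affine multivalued maps on a finite-dimensional simplex.
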